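\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\gr}{gr}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{algorithm}{Algorithm}
\numberwithin{equation}{section}

\begin{document}

\title[Splitting with unknown monotonicity moduli]{Sharp residual bounds for fixed-coefficient splitting algorithms for inclusion problems with unknown monotonicity moduli}
\author{Claude}
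\date{Autonomous unpublished manuscript}
\maketitle

{\small\noindent{\bf Abstract.}
We consider the inclusion $0\in F(u)+G(u)$ in a real Hilbert space, where $F$ and $G$ are maximal $\mu_F$- and $\mu_G$-monotone, $\mu_F+\mu_G\ge0$, and $G$ is $L$-Lipschitz. The moduli are unknown apart from a bound $\mu_F,\mu_G\ge-m$, where $0<m\le L$. Tran showed that an anchored algorithm with double inertia solves such problems without using the moduli. We ask how small a primal-dual residual any algorithm with fixed coefficients can guarantee, per unit of initial distance to a primal-dual solution, with $n$ calls to $G$ and any finite number of resolvents of $F$. If $G$ can only be evaluated and $m=L$, the answer is $(4+o(1))L/n$. If resolvents of $G$ are also allowed, the answer has order $\min\{L,m\ln n\}/n$. It equals $(4/\pi+o(1))\,m\ln n/n$ when $L/(m\ln n)\to\infty$, which includes the case of no Lipschitz assumption. The lower bounds come from affine problems in the plane. The logarithm is caused by fixing the coefficients: an algorithm that uses both resolvents and adjusts one scalar guarantees $66m/n$ for every $L$.

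\smallskip
\noindent{\bf [MSC Classification]} 47H05; 47J25; 65K15; 90C60.}

\section{Introduction}

Throughout, $H\neq\{0\}$ is a real Hilbert space, and $J_A=(\mathrm{Id}+A)^{-1}$ is the resolvent of an operator $A$. We are concerned with finding $u^*\in H$ such that
\begin{equation}\label{inc}
0\in F(u^*)+G(u^*),
\end{equation}
where $F$ is $\mu_F$-monotone, $G$ is $\mu_G$-monotone and $\mu_F+\mu_G\ge0$. One of the moduli may be negative. A typical example is the minimization of a strongly convex loss plus a weakly convex penalty.

Suppose first that $G$ is $L$-Lipschitz. For monotone operators, Malitsky and Tam \cite{MT} proved weak convergence of the iteration
\[
u_{k+1}=J_{\gamma F}(u_k-2\gamma Gu_k+\gamma Gu_{k-1}),\qquad 0<\gamma<\tfrac1{2L},
\]
and Shehu \cite{She} showed that this range of $\gamma$ is sharp. Izuchukwu, Aphane and Aremu \cite{IAA} added an anchor $w^*$ and two inertial terms:
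\begin{equation}\label{frab}
\begin{aligned}
w_k&=u_k+\theta_1(u_k-u_{k-1})+\theta_2(u_{k-1}-u_{k-2}),\\
u_{k+1}&=J_{\gamma F}\big(\lambda_kw^*+(1-\lambda_k)(w_k-\gamma Gu_k+\gamma Gu_{k-1})-\gamma Gu_k\big).
\end{aligned}
\end{equation}
Tran \cite{Tran} extended their strong convergence theorem to the case $\mu_F+\mu_G\ge0$, without a rate. The coefficients in that theorem can be fixed in advance from $L$ alone, with no knowledge of the moduli.

Anchored extragradient methods reduce the residual to $O(L/n)$ times the initial distance with $n$ evaluations of $G$ \cite{YR,LK,COZ}. The fast extragradient method \cite{LK} has leading constant $4$. The order is optimal \cite{Dia,YR}. The largest published constant in a lower bound that we know of is $3\sqrt3/2\approx2.6$, obtained by Shugart and Altschuler \cite{SA} for linear monotone equations.

When $L$ is large or infinite, it is natural to use the resolvent of $G$, as in the Douglas--Rachford and Peaceman--Rachford methods \cite{LM}. Dao and Phan \cite{DP} adapted these methods to $\mu_F+\mu_G\ge0$; see \cite{EPLP,ADT} for semimonotone extensions. When $\mu_F+\mu_G=0$, the parameters in \cite{DP} depend on the exact value of $\mu_F$. If that value is known, one can also pass to the monotone pair $(F-\mu_F\mathrm{Id},\,G+\mu_F\mathrm{Id})$. Halpern's iteration \cite{Hal,Lie,Kim} then gives a residual $O(1/n)$ that does not depend on $L$.

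This paper asks how far \eqref{frab} can be improved by algorithms that, like it, have fixed coefficients and do not use the moduli. We allow any inertia, anchoring and memory, $n$ calls to $G$, and any finite number of resolvents of $F$. The algorithm knows $L$ and a number $m\in(0,L]$ with $\mu_F,\mu_G\ge-m$, and its resolvent steps are smaller than $1/m$. The setting of \cite{Tran} is the case $m=L$. We measure the primal-dual residual per unit of initial primal-dual distance, as defined in \eqref{res}, and prove the following.
\begin{enumerate}
\item If $G$ is only evaluated and $m=L$, the best guarantee with fixed coefficients is $(4+o(1))L/n$. Thus no such variant of \eqref{frab} improves the leading constant of the fast extragradient method.
\item If resolvents of $G$ are allowed, the best guarantee with fixed coefficients has order $\min\{L,m\ln n\}/n$. When $L/(m\ln n)\to\infty$, in particular when $L=\infty$, it equals
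\[
\Big(\frac4\pi+o(1)\Big)\frac{m\ln n}{n}.
\]
So the resolvent of $G$ gains at most a constant factor until $L$ exceeds $m\ln n$.
\item An algorithm that uses both resolvents and updates one scalar from its iterates guarantees $66m/n$ for every $L\le\infty$. Hence fixed coefficients lose an unbounded factor.
\end{enumerate}
To our knowledge, the lower bounds and the two resolvent algorithms are new. The lower bounds use examples with different moduli, and they do not improve the bound of \cite{SA} for classically monotone operators.

As in \cite{SA}, our lower bounds end with a Bernstein inequality at a zero of the residual function. Here that function depends on two complex variables, one for each operator. The main step is to apply the maximum principle on complex curves along whose boundaries the two moduli vary and cancel.

Section \ref{prelim} fixes the model and collects three lemmas. Section \ref{lower} proves the lower bounds. Section \ref{upper} analyzes the algorithms and combines the bounds in Theorem \ref{main}. Sections \ref{appl} and \ref{concl} contain applications and closing remarks.

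\section{Preliminaries}\label{prelim}

\subsection{Generalized monotone operators}

Let $\mu\in\R$. An operator $A:H\to2^H$ is \emph{$\mu$-monotone} if $\ip{v-v'}{u-u'}\ge\mu\|u-u'\|^2$ for all $(u,v),(u',v')\in\gr A$. It is \emph{maximal} if its graph has no proper $\mu$-monotone extension. In that case $J_{\gamma A}$ is single-valued and defined on $H$ whenever $\gamma>0$ and $1+\gamma\mu>0$. A continuous $\mu$-monotone map $H\to H$ is maximal. For these facts see \cite[Propositions 3.4 and 3.5]{DP}.

Fix $0<m<\infty$ and $m\le L\le\infty$.

\begin{assumption}\label{ass}\leavevmode
\begin{enumerate}
\item $F$ is maximal $\mu_F$-monotone and $G$ is maximal $\mu_G$-monotone.
\item $\mu_F+\mu_G\ge0$ and $\mu_F,\mu_G\ge-m$.
\item If $L<\infty$, then $G:H\to H$ is $L$-Lipschitz.
\item There are $u^*,v^*\in H$ with $v^*\in Fu^*$ and $-v^*\in Gu^*$.
\end{enumerate}
\end{assumption}

\begin{remark}\label{rem}
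If $G$ is $L$-Lipschitz, then $\mu_G\le L$, and we may take $\mu_G\ge-L$. It follows that $\mu_F\ge-\mu_G\ge-L$. So for $m=L<\infty$, Assumption \ref{ass} describes the operators treated in \cite{Tran}.
\end{remark}

We translate the starting point, which is also the anchor, to the origin. For $(x,a)\in\gr F$ and $(y,b)\in\gr G$, put
\begin{equation}\label{res}
\res=\big(\|a+b\|^2+m^2\|x-y\|^2\big)^{1/2},\qquad
R=\big(\|u^*\|^2+m^{-2}\|v^*\|^2\big)^{1/2}.
\end{equation}
When $x=y$, the residual is the norm of an element of $(F+G)x$. Dividing $F$ and $G$ by $m$ reduces the problem to $m=1$. This leaves $R$ unchanged and divides $\res$ and $L$ by $m$.

\subsection{Algorithms with fixed coefficients}

\begin{definition}\label{def}
A \emph{fixed-coefficient algorithm} produces finitely many pairs $(u_j,v_j)$. At step $j$ it forms a real linear combination $z_j$ of the earlier vectors $u_i,v_i$, with $z_1=0$, and makes one of the following calls:
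\begin{itemize}
\item a \emph{resolvent call} to $A\in\{F,G\}$, giving $u_j=J_{\gamma_jA}z_j$ and $v_j=(z_j-u_j)/\gamma_j$, where $0<\gamma_j<1/m$;
\item if $L<\infty$, a \emph{forward call} to $G$, giving $u_j=z_j$ and $v_j=Gz_j$.
\end{itemize}
It outputs a pair $(x,a)$ obtained from $F$ and a pair $(y,b)$ obtained from $G$. The coefficients, the step sizes, the sequence of calls and the output indices may depend on $m$, $L$ and the number of calls, but not otherwise on the problem.
\end{definition}

The \emph{guarantee} of an algorithm is the supremum of $\res/R$ over all $H,F,G,u^*,v^*$ that satisfy Assumption \ref{ass} with $R>0$. Let $\mathcal E_n(m,L)$ be the infimum of the guarantees of fixed-coefficient algorithms with at most $n$ calls to $G$. Let $\mathcal E^{\rm fw}_n(m,L)$ be the same infimum when all calls to $G$ are forward calls.

\subsection{Technical lemmas}

The first lemma follows by expanding both sides.

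\begin{lemma}\label{id}
Let $\omega\in\R$, $\xi=\omega u-(\omega-1)u'$ and $\eta=\omega v-(\omega-1)v'$. Then
\[
\ip\eta\xi=\omega\ip vu-(\omega-1)\ip{v'}{u'}+\omega(\omega-1)\ip{v-v'}{u-u'}.
\]
\end{lemma}

The second is a local form of Bernstein's inequality. Its proof is the classical interpolation argument \cite[Chapter 11]{Boas} on a finite contour.

\begin{lemma}\label{bern}
Let $\delta,T>0$, and let $\varphi$ be holomorphic near the square $S_\delta=\{\alpha\in\C:|\re\alpha|,|\im\alpha|\le\delta\}$. Suppose that $\varphi(0)=0$ and
\[
|\varphi(\alpha)|\le\eps\exp\big(T\max\{0,-\re\alpha\}\big)\qquad(\alpha\in S_\delta).
\]
Then $|\varphi'(0)|\le\eps\,(T/2+8/\delta)$.
\end{lemma}

\begin{proof}
Choose $\tau\in(T/2,T/2+\pi/\delta]$ such that $\tau\delta$ is a multiple of $\pi$. The function $\psi(\alpha)=\varphi(\alpha)e^{T\alpha/2}$ satisfies $\psi'(0)=\varphi'(0)$ and $|\psi(\alpha)|\le\eps e^{\tau|\re\alpha|}$ on $S_\delta$.

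Since $|\cosh(x+iy)|^2=\sinh^2x+\cos^2y$ and $\tau\delta\ge\pi$, we have $|\cosh\tau\alpha|\ge\frac13e^{\tau|\re\alpha|}$ on $\partial S_\delta$. Therefore
\[
\left|\frac1{2\pi i}\oint_{\partial S_\delta}\frac{\psi(\alpha)}{\alpha^2\cosh\tau\alpha}\,d\alpha\right|
\le\frac{8\delta}{2\pi}\cdot\frac{3\eps}{\delta^2}\le\frac{4\eps}\delta .
\]
The residue at $0$ is $\psi'(0)$. The other poles are among the points $i\pi(j+\frac12)/\tau$, $j\in\mathbb Z$, and the residue at such a point has modulus at most $\eps\tau\pi^{-2}(j+\frac12)^{-2}$. As $\sum_{j\in\mathbb Z}(j+\frac12)^{-2}=\pi^2$, we get $|\psi'(0)|\le\eps\tau+4\eps/\delta$.
\end{proof}

The third lemma is a version of the logarithmic bound for triangular truncation; compare \cite{Mat}. For $n\ge1$ and $l\in\mathbb Z$, put
\begin{equation}\label{tl}
K(\theta)=\sum_{j=1}^n\sin(2j-1)\theta=\frac{\sin^2n\theta}{\sin\theta},\qquad
t_l=\frac1\pi\int_0^\pi K(\theta)\cos l\theta\,d\theta .
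\end{equation}
Then $t_l=0$ for odd $l$, and $t_l=\frac2\pi\sum_{j=1}^n\frac{2j-1}{(2j-1)^2-l^2}$ for even $l$. Since $\frac1{2j-1}\le\frac12\ln\frac j{j-1}$ for $j\ge2$,
\begin{equation}\label{t0}
0<t_0\le\frac{2+\ln n}\pi .
\end{equation}

\begin{lemma}\label{tri}
For $\Delta_1,\dots,\Delta_{2n+1}\in H$, let
\[
\Sigma=\sum_{k\ \rm even}\ \sum_{j\ \rm odd}\sgn(k-j)\ip{\Delta_k}{\Delta_j},\qquad
\Theta=\sum_{k,j}t_{k-j}\ip{\Delta_k}{\Delta_j}.
\]
Then $|\Sigma|\le\Theta$.
\end{lemma}

\begin{proof}
In the complexification of $H$, let $U(\theta)=\sum_{k\ \rm even}e^{ik\theta}\Delta_k$ and $V(\theta)=\sum_{j\ \rm odd}e^{ij\theta}\Delta_j$. For odd $l$ with $|l|\le2n-1$ we have $\frac2\pi\int_0^\pi K(\theta)\sin l\theta\,d\theta=\sgn l$. Hence
\[
\Sigma=\frac1\pi\int_0^\pi2K\,\im\ip UV\,d\theta,\qquad
\Theta=\frac1\pi\int_0^\pi K\,\big(\|U\|^2+\|V\|^2\big)\,d\theta .
\]
The claim follows because $K\ge0$ on $[0,\pi]$.
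\end{proof}

\section{Lower bounds}\label{lower}

Identify $\R^2$ with $\C$. For $f,g\in\C$, consider
\begin{equation}\label{planar}
Fu=f\cdot(u+1),\qquad Gu=g\cdot(u+1),\qquad u^*=-1,\quad v^*=0 .
\end{equation}
Here $\mu_F=\re f$, $\mu_G=\re g$ and $R=1$. Assumption \ref{ass} holds whenever $(f,g)$ belongs to
\[
\Omega=\{(f,g)\in\C^2:\ \re f\ge-m,\ \re g\ge-m,\ \re(f+g)\ge0,\ |g|\le L\}.
\]
Throughout this section we fix a fixed-coefficient algorithm with at most $n$ calls to $G$. Let $\Phi(f,g)$ be the value of $a+b$ that it produces on \eqref{planar}, and let $\eps=\sup_\Omega|\Phi|$. The guarantee of the algorithm is at least $\eps$, and we may assume that $\eps<\infty$.

\begin{lemma}\label{form}
We have
\begin{equation}\label{rat}
\Phi(f,g)=\frac{P(f,g)}{Q(f)\prod_{j=1}^n(1+\gamma_jg)},
\end{equation}
where $P$ and $Q$ are polynomials, $P$ has degree at most $n$ in $g$, the zeros of $Q$ lie in $(-\infty,-m)$, and $0\le\gamma_j<1/m$. If all calls to $G$ are forward calls, then all $\gamma_j$ vanish. Moreover,
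\begin{equation}\label{norm}
\Phi(0,0)=0,\qquad\partial_f\Phi(0,0)=\partial_g\Phi(0,0)=1 .
\end{equation}
\end{lemma}

\begin{proof}
A call to $G$ at $z$ returns
\[
u=\frac{z-\gamma g}{1+\gamma g},\qquad v=\frac{g(z+1)}{1+\gamma g},
\]
where $\gamma=0$ for a forward call. A call to $F$ returns the same expressions with $f$ in place of $g$. Write the constant $1$ and all vectors computed so far over a common denominator. A call to $G$ multiplies this denominator by $1+\gamma g$ and raises the largest degree in $g$ of the numerators by at most one. A call to $F$ multiplies it by $1+\gamma f$ and does not raise that degree. This gives \eqref{rat}, with $\gamma_j=0$ for unused calls.

At $f=g=0$ all computed vectors vanish. Since $\Phi=f(x+1)+g(y+1)$, we obtain \eqref{norm}.
\end{proof}

The proofs below use only \eqref{rat}, \eqref{norm} and the bound $|\Phi|\le\eps$ on $\Omega$. These three properties persist when $m$ is decreased. They also pass to $\Phi(mf,mg)/m$, with $(m,L,\eps)$ replaced by $(1,L/m,\eps/m)$.

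\subsection{Forward calls only}

\begin{theorem}\label{lowfw}
Let $m=L<\infty$, and suppose that all calls to $G$ are forward calls. Then
\[
\eps\ge\frac{4L}{(\sqrt n+6)^2}.
\]
\end{theorem}

\begin{proof}
We may take $m=L=1$. Let $\alpha=-s+i\beta$ with $0<s<1$ and $\beta\in\R$, and put $\rho=\sqrt{1-s}$. Define
\[
f(\zeta)=i\beta+\rho\zeta-\frac s{1-\rho\zeta},\qquad
g(\zeta)=\frac{\zeta-\rho}{\zeta(1-\rho\zeta)}=-\frac\rho\zeta+\frac s{1-\rho\zeta}.
\]
For $|\zeta|=1$ we have $|g|=1$, and $f+g=i\beta+\rho(\zeta-\bar\zeta)$ is purely imaginary. Thus $\re f\ge-1$ and $(f,g)\in\Omega$ on the unit circle.

The function $f$ is holomorphic on the closed unit disc, so $\re f\ge-1$ there as well, and $Q(f)\ne0$. The only pole of $g$ in the disc is a simple pole at $0$. By Lemma \ref{form}, $\zeta^n\Phi(f(\zeta),g(\zeta))$ is holomorphic on the closed disc. Its modulus is at most $\eps$ by the maximum principle. Since $f(\rho)=\alpha$ and $g(\rho)=0$,
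\[
|\Phi(\alpha,0)|\le\eps(1-s)^{-n/2}\le\eps\exp\frac{ns}{2(1-s)} .
\]
If instead $\re\alpha\ge0$, then $(\alpha,0)\in\Omega$ and $|\Phi(\alpha,0)|\le\eps$.

For $0<\delta<1$, Lemma \ref{bern} therefore applies to $\Phi(\cdot,0)$ with $T=n/(2(1-\delta))$. By \eqref{norm},
\[
\frac1\eps\le\frac n{4(1-\delta)}+\frac8\delta .
\]
The minimum of the right-hand side over $\delta$ is $(\sqrt n+\sqrt{32})^2/4\le(\sqrt n+6)^2/4$.
\end{proof}

\subsection{Forward and resolvent calls}

We now allow poles in $g$. They are real, so they have little effect at a large distance from the real axis. The next lemma makes this precise.

\begin{lemma}\label{growth}
Let $m=1$, $h\ge1$, $0<r<\infty$ and $2r+h+3\le L$. Put
\begin{equation}\label{T}
T=n\Big(\frac1h+\frac2{h^2}+\frac1r\Big).
\end{equation}
Suppose that $|\re f|\le1$, $h\le|\im g|\le h+2$ and $\re(f+g)=-s$ with $0\le s\le1$. Then $|\Phi(f,g)|\le\eps e^{Ts}$.
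\end{lemma}

\begin{proof}
Let $B$ be the closed disc of radius $r$ centered at $c=g+s+r$. Every $w\in B$ satisfies
\[
\re w\ge-\re f\ge-1,\qquad |w|\le|g+s|+2r\le h+3+2r .
\]
Hence $(f,w)\in\Omega$, and $|\Phi(f,\cdot)|\le\eps$ on $B$.

Let $p_j=-1/\gamma_j$, with $p_j=\infty$ if $\gamma_j=0$. These points lie outside $B$. For such a point $p$, define
\[
b_p(w)=\frac{r(w-p)}{(w-c)\overline{(p-c)}-r^2}\quad(p\ne\infty),\qquad b_\infty(w)=\frac r{w-c}.
\]
The function $b_p$ is holomorphic outside $B$, including at $\infty$. It vanishes at $p$ and has modulus one on $\partial B$. By \eqref{rat}, the product $\Phi(f,\cdot)\prod_jb_{p_j}$ is also holomorphic outside $B$, including at $\infty$. The maximum principle gives
\[
|\Phi(f,g)|\le\eps\prod_{j=1}^n|b_{p_j}(g)|^{-1}.
\]

Since $g-c=-(r+s)$, we have $|b_\infty(g)|^{-1}=1+s/r$. For finite $p$,
\[
|b_p(g)|^{-1}=\Big(1+\frac sr\Big)\Big|1+\frac\sigma{g-p}\Big|,\qquad
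\sigma=\frac{(r+s)^2-r^2}{r+s}\in[0,2s].
\]
As $p$ is real, $|\im(g-p)|\ge h$, and so $\re\frac1{g-p}\le\frac1{2h}$. Consequently
\[
\Big|1+\frac\sigma{g-p}\Big|^2\le1+\frac{2s}h+\frac{4s^2}{h^2}.
\]
Because $s\le1$, each factor $|b_{p_j}(g)|^{-1}$ is at most $e^{Ts/n}$.
\end{proof}

We carry this estimate back to the origin along the strip $|\re f|\le m$. This is the step that uses the uncertainty in the moduli.

\begin{theorem}\label{lowres}
For all $h\ge1$ and $0<r<\infty$ with $2r+h+3\le L/m$,
\begin{equation}\label{key}
\frac m\eps\le\frac n2\Big(\frac1h+\frac2{h^2}+\frac1r\Big)+39\,e^{\pi h/2}.
\end{equation}
Moreover, for all $n\ge2$ and $m\le L\le\infty$,
\begin{equation}\label{unif}
\eps\ge\frac{\min\{L,m\ln n\}}{1000\,n}.
\end{equation}
\end{theorem}

\begin{proof}
Take $m=1$, define $T$ by \eqref{T}, and put $\delta=e^{-\pi(h+1)/2}<1/4$. Fix $0<s\le\delta$ and $|\beta|\le\delta$. On the rectangle
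\[
Z=\{z=x+iy:\ |x|\le1,\ |y|\le h+1\}
\]
define
\[
\alpha(z)=i\beta-s\cos\frac{\pi z}2,\qquad f(z)=z,\qquad g(z)=\alpha(z)-z .
\]
Then $f+g=\alpha$, and on $Z$ we have
\[
|\alpha|\le\delta\Big(1+\cosh\frac{\pi(h+1)}2\Big)\le1,\qquad
\re\alpha=-s\cos\frac{\pi x}2\cosh\frac{\pi y}2\le0 .
\]

We first check that $\Phi(f(z),g(z))$ is holomorphic near $Z$. We have $Q(f)\ne0$ because $\re f\ge-1$. If $g(z)$ is real, then $|y|=|\im\alpha|\le1$. Using $\cos\frac{\pi x}2\le\frac\pi2(1-x)$ and $\frac\pi2\cosh\frac\pi2<4$, we get
\[
g(z)\ge-x-4s(1-x)\ge-1 .
\]
So no factor $1+\gamma_jg(z)$ vanishes on $Z$.

On the vertical sides of $Z$ we have $\re\alpha=0$, $\re f=\pm1$, $\re g=\mp1$ and $|g|\le h+3$. Thus $(f,g)\in\Omega$ there. On the horizontal sides we have $h\le|\im g|\le h+2$, so Lemma \ref{growth} applies. In both cases
\[
\big|\Phi(f(z),g(z))\,e^{T\alpha(z)}\big|\le\eps .
\]
By the maximum principle this also holds at $z=0$, which means that
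\[
|\Phi(0,-s+i\beta)|\le\eps e^{Ts}.
\]
For $w\in S_\delta$ with $\re w\ge0$ we have $(0,w)\in\Omega$. Lemma \ref{bern}, applied to $\Phi(0,\cdot)$, now gives $1\le\eps(T/2+8/\delta)$. Since $8e^{\pi/2}<39$, this proves \eqref{key}.

To prove \eqref{unif}, suppose first that $L\ge6m$. Take
\[
r=h=\max\big\{1,\tfrac16\min\{L/m,\ln n\}\big\}.
\]
Then $2r+h+3\le6h\le L/m$ and $he^{\pi h/2}\le e^{2h}\le\max\{e^2,n^{1/3}\}\le4n$. Hence \eqref{key} gives $\eps\ge mh/(158n)$, which implies \eqref{unif}. If $L<6m$, decrease $m$ to $L/6$. The same estimate then gives $\eps\ge L/(948n)$.
\end{proof}

\begin{remark}
An algorithm might instead return a fixed linear combination $x$ of its vectors and be judged by $\operatorname{dist}(0,(F+G)x)$. The function $(f+g)(x+1)$ satisfies Lemma \ref{form} with $n+1$ in place of $n$. Both theorems therefore cover this convention, with the same replacement.
\end{remark}

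\section{Algorithms and convergence analysis}\label{upper}

\subsection{The fast extragradient algorithm}

The following algorithm and its potential function are due to Lee and Kim \cite{LK} and, for inclusions, to Cai, Oikonomou and Zheng \cite{COZ}. We include the short analysis because our $F$ need not be monotone and we need the constant.

\begin{algorithm}\label{alg1}
Let $L<\infty$, $0<\gamma<1/L$ and $x_0=r_0=0$. For $k\ge1$, set
\begin{align*}
y_k&=\tfrac{k-1}k(x_{k-1}-\gamma r_{k-1}),& z_k&=\tfrac{k-1}kx_{k-1}-\gamma Gy_k,\\
x_k&=J_{\gamma F}z_k,& r_k&=(z_k-x_k)/\gamma+Gx_k .
\end{align*}
\end{algorithm}

\begin{lemma}\label{feg}
Under Assumption \ref{ass}, we have $r_k\in(F+G)x_k$ and $\|r_k\|\le2\|u^*\|/(\gamma k)$ for $k\ge1$.
\end{lemma}

\begin{proof}
The inclusion is immediate. Put $\xi=kx_k-(k-1)x_{k-1}$ and $\eta=kr_k-(k-1)r_{k-1}$. Then
\[
\xi+\gamma kr_k=\gamma k(Gx_k-Gy_k),\qquad \xi+\gamma(k-1)r_{k-1}=k(x_k-y_k).
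\]
The first vector is no longer than the second. Comparing their squared norms gives
\[
\ip\eta\xi+\tfrac\gamma2k^2\|r_k\|^2\le\tfrac\gamma2(k-1)^2\|r_{k-1}\|^2 .
\]
By Lemma \ref{id} and the monotonicity of $F+G$, the quantity $k\ip{r_k}{x_k}+\frac\gamma2k^2\|r_k\|^2$ is nonincreasing. It vanishes at $k=0$. Therefore $\frac\gamma2k\|r_k\|^2\le-\ip{r_k}{x_k}\le-\ip{r_k}{u^*}$.
\end{proof}

\subsection{An anchored Peaceman--Rachford algorithm with memory}\label{mem}

In this subsection and the next, the operators have been divided by $m$, so that $m=1$. No Lipschitz condition is used. Put $\mu=\min\{\mu_F,1\}$. Then $|\mu|\le1$, $F$ is $\mu$-monotone and $G$ is $(-\mu)$-monotone. The number $\mu$ appears only in the analysis.

Let $A_k=F$ for odd $k$ and $A_k=G$ for even $k$. Put $s_k=(-1)^{k+1}$ and $\omega_k=\lceil k/2\rceil$. Both algorithms generate pairs $(u_k,v_k)\in\gr A_k$ for $k\ge1$. With $u_k=v_k=0$ for $k\le0$, define
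\[
\xi_k=\omega_ku_k-\omega_{k-2}u_{k-2},\qquad \eta_k=\omega_kv_k-\omega_{k-2}v_{k-2}.
\]
Thus $u_k$ is the average of the $\xi_j$ with $1\le j\le k$ and $j\equiv k\pmod2$. A similar change of variables underlies the online-to-batch conversion of Cutkosky \cite{Cut}. We also write
\[
E_k=\sum_{j=1}^k\eta_j=\omega_kv_k+\omega_{k-1}v_{k-1},\qquad
d_k=\sum_{j=1}^ks_j\xi_j=s_k(\omega_ku_k-\omega_{k-1}u_{k-1}).
\]
After $n$ calls to each operator, the output is $(u_{2n-1},v_{2n-1})$ and $(u_{2n},v_{2n})$. Hence
\begin{equation}\label{out}
n^2\res^2=\|E_{2n}\|^2+\|d_{2n}\|^2 .
\end{equation}

Each step has the form $\eta_k+c\,\xi_k=z$, where $c>1$ and $z$ are already known. It is carried out by one resolvent call:
\[
z'=\frac z{c\,\omega_k}+\Big(1-\frac1{\omega_k}\Big)\Big(u_{k-2}+\frac{v_{k-2}}c\Big),\qquad
u_k=J_{A_k/c}\,z',\qquad v_k=c(z'-u_k).
\]

Finally, let $I_1=I_2=\R$, and for $k\ge3$ let
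\[
I_k=\big\{\nu\in\R:\ \ip{v_k-v_{k-2}}{u_k-u_{k-2}}\ge s_k\nu\|u_k-u_{k-2}\|^2\big\}.
\]
Each $I_k$ is a closed interval that contains $\mu$.

\begin{lemma}\label{anch}
Let $\Psi_k(\nu)=\omega_k\big(\ip{v_k}{u_k}-s_k\nu\|u_k\|^2\big)$. For $k\ge1$ and $\nu\in I_k$,
\begin{equation}\label{step}
\ip{\eta_k}{\xi_k}-s_k\nu\|\xi_k\|^2\ge\Psi_k(\nu)-\Psi_{k-2}(\nu).
\end{equation}
Moreover,
\begin{equation}\label{sol}
\Psi_k(\mu)+\Psi_{k-1}(\mu)\ge\ip{E_k}{u^*}+\ip{d_k}{v^*-2\mu u^*}-\tfrac32R^2,
\end{equation}
and the last term can be omitted when $k$ is even.
\end{lemma}

\begin{proof}
For \eqref{step}, apply Lemma \ref{id} with $\omega=\omega_k$ to the pairs $(u_j,v_j-s_k\nu u_j)$, $j=k,k-2$. For \eqref{sol}, expand the inequality $\ip{v_j-s_jv^*}{u_j-u^*}\ge s_j\mu\|u_j-u^*\|^2$ to obtain
\[
\Psi_j(\mu)\ge\omega_j\ip{v_j}{u^*}+s_j\omega_j\ip{u_j}{v^*-2\mu u^*}-s_j\omega_j\ip{v^*-\mu u^*}{u^*}.
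\]
This also holds trivially for $j=0$. Add the cases $j=k$ and $j=k-1$. The number $s_k\omega_k+s_{k-1}\omega_{k-1}$ equals $0$ for even $k$ and $1$ for odd $k$, and $|\ip{v^*-\mu u^*}{u^*}|\le\frac32R^2$.
\end{proof}

\begin{algorithm}\label{alg2}
Fix $n\ge1$ and take $t_l$ from \eqref{tl}. Let $c_l=2t_0+1$ for odd $l$ and $c_l=2(t_0-t_l)$ for even $l$. With $\xi_0=0$, determine $(u_k,v_k)\in\gr A_k$ for $k=1,\dots,2n$ from
\begin{equation}\label{rule2}
\sum_{j=1}^k\big(\eta_j+c_{k+1-j}(\xi_j-\xi_{j-1})\big)=0 .
\end{equation}
\end{algorithm}

This is a fixed-coefficient algorithm with the constant step size $1/c_1<1$. If all $t_l$ were zero, \eqref{rule2} would read $\omega_k(u_k+v_k)=\omega_{k-1}(u_{k-1}-v_{k-1})$, which is Halpern's iteration for the Peaceman--Rachford map. The memory terms supply a quadratic form that absorbs the effect of every $\mu\in[-1,1]$. This is in the spirit of the quadratic-constraint approach to algorithm design \cite{LRP}.

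\begin{theorem}\label{upfix}
Let Assumption \ref{ass} hold, with any $L\le\infty$. Algorithm \ref{alg2}, applied to $F/m$ and $G/m$, makes $n$ resolvent calls to each operator. Its output satisfies, in the original scale,
\[
\res\le\Big(\frac4\pi\ln n+8\Big)\frac{mR}n .
\]
\end{theorem}

\begin{proof}
Take $m=1$, and write $E=E_{2n}$ and $d=d_{2n}$. Summing \eqref{step} with $\nu=\mu$ and using \eqref{sol}, we get
\begin{equation}\label{a1}
\sum_{k=1}^{2n}\ip{\eta_k}{\xi_k}-\mu\sum_{k=1}^{2n}s_k\|\xi_k\|^2\ge\ip E{u^*}+\ip d{v^*-2\mu u^*}.
\end{equation}

Let $q\in H$ be arbitrary. Put $\Delta_j=\xi_j-\xi_{j-1}$ for $1\le j\le2n$ and $\Delta_{2n+1}=q-\xi_{2n}$. Then
\[
\sum_{k\ \rm even}\Delta_k=-d,\qquad\sum_{j\ \rm odd}\Delta_j=q+d .
\]
Let $\Sigma$ and $\Theta$ be as in Lemma \ref{tri}. Note that $c_l-2(t_0-t_l)$ is $1$ for odd $l$ and $0$ for even $l$. Summation by parts and \eqref{rule2} give
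\begin{align}
\sum_{k=1}^{2n}\ip{\eta_k}{\xi_k}
&=\ip Eq-\sum_{k=1}^{2n}\ip{E_k}{\Delta_{k+1}}
=\ip Eq+\sum_{j<k\le2n+1}c_{k-j}\ip{\Delta_k}{\Delta_j}\notag\\
&=\ip Eq+t_0\|q\|^2-\Theta-\ip d{q+d}.\label{a2}
\end{align}
Grouping the alternating sum in pairs, we also have
\begin{align}
\sum_{k=1}^{2n}s_k\|\xi_k\|^2
&=-\sum_{k\ \rm even}\Big\langle\Delta_k,\Delta_k+2\sum_{j<k}\Delta_j\Big\rangle\notag\\
&=-\|d\|^2-\sum_{k\ \rm even}\ \sum_{j\ \rm odd}\big(1+\sgn(k-j)\big)\ip{\Delta_k}{\Delta_j}
=\ip dq-\Sigma .\label{a3}
\end{align}

Put $e=E-(1+\mu)d$. By \eqref{a2}, \eqref{a3} and Lemma \ref{tri}, the left-hand side of \eqref{a1} equals
\[
\ip eq+t_0\|q\|^2-\|d\|^2-\Theta+\mu\Sigma\le\ip eq+t_0\|q\|^2-\|d\|^2 .
\]
Choose $q=-e/(2t_0)$. Then \eqref{a1} yields
\[
X^2:=\frac{\|e\|^2}{4t_0}+\|d\|^2\le-\ip e{u^*}-\ip d{v^*+(1-\mu)u^*}.
\]
By the Cauchy--Schwarz inequality,
\[
X^2\le4t_0\|u^*\|^2+\|v^*+(1-\mu)u^*\|^2\le(4t_0+5)R^2 .
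\]
Also $\|E\|^2\le(\|e\|+2\|d\|)^2\le(4t_0+4)X^2$ and $\|d\|^2\le X^2$. Hence \eqref{out} gives $n\res\le(4t_0+5)R$, and \eqref{t0} finishes the proof.
\end{proof}

\subsection{An adaptive algorithm}

The next algorithm keeps a guess $\nu_k$ for $\mu$ and corrects it only when the iterates contradict it. Estimating constants from successive iterates is a familiar device for step sizes; see, for example, \cite{MM}. Put
\[
p_k=s_kd_k=\omega_ku_k-\omega_{k-1}u_{k-1},
\]
so that $p_0=0$ and $\xi_k=p_k+p_{k-1}$.

\begin{algorithm}\label{alg3}
Let $\nu_1=0$. For $k\ge1$, determine $(u_k,v_k)\in\gr A_k$ from
\begin{equation}\label{rule3}
\eta_k+(24-s_k\nu_k)\xi_k=48p_{k-1},
\end{equation}
and let $\nu_{k+1}$ be the point of $I_k$ nearest to $\nu_k$.
\end{algorithm}

\begin{theorem}\label{upad}
Let Assumption \ref{ass} hold, with any $L\le\infty$. Algorithm \ref{alg3}, applied to $F/m$ and $G/m$, is well defined. For every $n\ge1$, its output after $n$ resolvent calls to each operator satisfies $\res\le66\,mR/n$ in the original scale.
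\end{theorem}

\begin{proof}
Take $m=1$. Since $\mu\in I_k$, the number $\nu_{k+1}$ lies between $\nu_k$ and $\mu$. Thus the sequence $(\nu_k)$ moves monotonically from $0$ toward $\mu$. In particular $|\nu_k|\le1$, so each step is well defined, and $\sum_k|\nu_{k+1}-\nu_k|\le1$.

Let $D=\max_{1\le j\le2n}\|p_j\|$. For $j\le2n$ we have $\|d_j\|\le D$ and $\|\xi_j\|\le2D$. By averaging, $\|u_j\|\le2D$. Equation \eqref{rule3} can be written as
\begin{equation}\label{b1}
\eta_j-s_j\nu_j\xi_j=24(p_{j-1}-p_j).
\end{equation}
Summing this and using $s_j\xi_j=d_j-d_{j-1}$, we obtain for $k\le2n$
\begin{equation}\label{b2}
\|E_k\|=\Big\|-24p_k+\nu_kd_k-\sum_{j<k}(\nu_{j+1}-\nu_j)d_j\Big\|\le26D .
\end{equation}

Let $W_j=s_j\big(\omega_j\|u_j\|^2-\omega_{j-1}\|u_{j-1}\|^2\big)$. Then $W_0=0$, and for $j\le2n$,
\[
|W_j|=\big|\ip{p_j}{u_j+u_{j-1}}-(\omega_j-\omega_{j-1})\ip{u_j}{u_{j-1}}\big|\le8D^2 .
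\]
Take the inner product of \eqref{b1} with $\xi_j=p_j+p_{j-1}$, and apply \eqref{step} with $\nu=\nu_{j+1}\in I_j$. This gives
\begin{align*}
24\big(\|p_{j-1}\|^2-\|p_j\|^2\big)
&\ge\Psi_j(\nu_{j+1})-\Psi_{j-2}(\nu_{j+1})-4D^2|\nu_{j+1}-\nu_j|\\
&=\Psi_j(\mu)-\Psi_{j-2}(\mu)+(\mu-\nu_{j+1})(W_j-W_{j-1})\\
&\qquad-4D^2|\nu_{j+1}-\nu_j| .
\end{align*}
The numbers $\mu-\nu_{j+1}$ have one sign, and their absolute values are nonincreasing and at most $1$. By Abel's inequality,
\[
\Big|\sum_{j=1}^k(\mu-\nu_{j+1})(W_j-W_{j-1})\Big|\le8D^2\qquad(k\le2n).
\]

Choose $k\le2n$ with $\|p_k\|=D$, and sum over $j=1,\dots,k$. By \eqref{sol}, \eqref{b2} and $\|v^*-2\mu u^*\|\le3R$,
\[
-24D^2\ge\Psi_k(\mu)+\Psi_{k-1}(\mu)-12D^2\ge-29DR-\tfrac32R^2-12D^2 .
\]
Thus $12D^2\le29DR+\frac32R^2$, which forces $D\le\frac52R$. Finally, \eqref{out} and \eqref{b2} give $n\res\le\sqrt{26^2+1}\,D\le66R$.
\end{proof}

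\subsection{The optimal guarantee with fixed coefficients}

\begin{theorem}\label{main}
The optimal guarantees of fixed-coefficient algorithms under Assumption \ref{ass} satisfy the following.
\begin{enumerate}
\item For $n\ge2$ and $0<L<\infty$,
\[
\frac{4L}{(\sqrt n+6)^2}\le\mathcal E_n^{\rm fw}(L,L)\le\frac{4L}{n-1}.
\]
\item For $n\ge2$ and $m\le L\le\infty$,
\[
\frac{\min\{L,m\ln n\}}{1000\,n}\le\mathcal E_n(m,L)\le\frac{13\min\{L,m\ln n\}}n .
\]
\item If $L_n\in[m,\infty]$ and $L_n/(m\ln n)\to\infty$, then
\[
\mathcal E_n(m,L_n)=\Big(\frac4\pi+o(1)\Big)\frac{m\ln n}n\qquad(n\to\infty).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
For finite $L$, run Algorithm \ref{alg1} for $k=\lfloor n/2\rfloor$ iterations and output the two graph points at $x_k$. This takes at most $n$ forward calls. Letting $\gamma\uparrow1/L$ in Lemma \ref{feg} gives
\[
\mathcal E_n(m,L)\le\mathcal E^{\rm fw}_n(m,L)\le\frac{2L}{\lfloor n/2\rfloor}\le\frac{4L}{n-1}\le\frac{8L}n .
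\]
Together with Theorem \ref{lowfw}, this proves (1). Part (2) follows from the same estimate, Theorem \ref{upfix} and \eqref{unif}, since $\frac4\pi\ln n+8\le13\ln n$ for $n\ge2$.

The upper bound in (3) is Theorem \ref{upfix}. For the lower bound, take
\[
h=\frac2\pi\ln\frac n{(\ln n)^2},\qquad r=\min\Big\{n,\frac{L_n}{4m}\Big\}
\]
in \eqref{key}. These values are admissible for large $n$. We have $1/r=o(1/h)$ and $e^{\pi h/2}=o(n/h)$. So the right-hand side of \eqref{key} is $(1+o(1))\pi n/(4\ln n)$, independently of the algorithm.
\end{proof}

\section{Applications}\label{appl}

\subsection{Application to the two-step inertial algorithm}

Start \eqref{frab} from $u_{-1}=u_0=u_1=w^*=0$. For $n\ge2$, the point $u_n$ and its residual are obtained with $n$ forward calls. By Remark \ref{rem} and Theorem \ref{lowfw}, the supremum of $\|(F+G)u_n\|$ over the planar problems \eqref{planar} covered by \cite{Tran} is at least $4L/(\sqrt n+6)^2$.

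This holds for every $\theta_1$, $\theta_2$, $(\lambda_k)$ and $\gamma\in(0,1/L)$. It remains true with any number of inertial terms and with any schedule of these parameters chosen in advance. If forward steps are replaced by resolvents of $G$, the bound \eqref{unif} still applies.

\subsection{Application to composite optimization}

Consider the problem $\min_{u\in H}\varphi(u)+\psi(u)$. Suppose that $\varphi_0=\varphi-\frac{\mu_F}2\|\cdot\|^2$ and $\psi_0=\psi-\frac{\mu_G}2\|\cdot\|^2$ are proper, convex and lower semicontinuous, where $\mu_F+\mu_G\ge0$ and $\mu_F,\mu_G\ge-m$. Put $F=\partial\varphi_0+\mu_F\mathrm{Id}$ and $G=\partial\psi_0+\mu_G\mathrm{Id}$, and assume that $F+G$ has a zero. Then Assumption \ref{ass} holds with $L=\infty$, and the resolvents are the proximal maps of $\varphi$ and $\psi$.

After $n$ proximal steps on each function, Algorithm \ref{alg3} returns subgradients $a\in Fx$ and $b\in Gy$ with
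\[
\|x-y\|\le\frac{66R}n,\qquad\|a+b\|\le\frac{66\,mR}n .
\]
Neither function has to be differentiable, and only $m$ has to be known. Our lower bounds use rotations, so we do not claim them for this subclass.

\section{Conclusion}\label{concl}

For fixed-coefficient algorithms under Assumption \ref{ass}, the optimal residual has order $\min\{L,m\ln n\}R/n$ when both resolvents are available. We found the leading constant in two cases: $4$ for forward calls with $m=L$, and $4/\pi$ when resolvents of $G$ are allowed and $L/(m\ln n)\to\infty$. Adjusting a single scalar removes the logarithm.

The leading constants in the remaining parameter ranges are not determined here. Our results concern residuals, and we have not studied the convergence of the iterates of Algorithms \ref{alg2} and \ref{alg3}.

\end{document}
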